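# Log-concave integration on a known convex body is not strongly tractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider expectations of bounded functions with respect to a non-normalized log-concave density on a convex body $K\subset\mathbb R^d$, where the values of the density differ by a factor of at most $\gamma$. The cost of simple Monte Carlo is independent of $d$ but linear in $\gamma$. For well-rounded problems the cost of hit-and-run is polynomial in $d$ and $\log\gamma$. We show that no algorithm based on function values has both advantages on all convex bodies. For all large $d$ and $\gamma$ there is a body on which every randomized adaptive algorithm needs
$$\exp\big(c\min\{\sqrt{\log d},\,(\log\log\gamma)^2\}\big)$$
function values to reach a fixed accuracy. The body is completely known to the algorithm, the values are exact, and the integrand is one coordinate. If all bounded integrands are allowed, strong tractability fails already for bodies within distance $d^{-1/3}$ of the Euclidean unit ball.

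## 1 Introduction and results

Posterior means and averages over Gibbs measures are quotients of the form
$$A(f,\rho)=\int_K f\,\mathrm d\pi_\rho=\frac{\int_K f(x)\rho(x)\,\mathrm dx}{\int_K\rho(x)\,\mathrm dx}.$$
For a convex body $K\subset\mathbb R^d$ let $\mathcal F_\gamma(K)$ be the class of pairs $(f,\rho)$ such that $f$ is measurable with $|f|\le1$, and $\rho\colon K\to(0,\infty)$ is log-concave with $\sup\rho/\inf\rho\le\gamma$. We write $B_d$ for the Euclidean unit ball.

Suppose that the uniform distribution on $K$ can be sampled. The simple Monte Carlo method, analysed by Mathé and Novak [7], reaches the error $\varepsilon$ with $\mathcal O(\gamma\,\varepsilon^{-2})$ function values in every dimension. Rudolf [12], building on Lovász and Vempala [6], shows that
$$\mathcal O\big(d^2[\log d]^2\,\varepsilon^{-2}[\log\varepsilon^{-1}]^3\,[\log\gamma]^3\big)\tag{1}$$
steps of a multi run hit-and-run method suffice. He assumes that $K\subset RB_d$ and that level sets of measure at least $1/8$ contain a ball of radius $r$; the constant depends on $R/r$. His bound is stated for a class $\mathcal U_{r,R,\kappa}$ with a more general parameter $\kappa$, and $\kappa=\gamma$ is an admissible choice. We ask whether the power of $d$ in (1) is a defect of the method, which a better algorithm could remove.

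*Error criterion and algorithms.* An algorithm may depend on $K$, $\gamma$ and $\varepsilon$ in any way. Randomness and computation are free, and so is sampling from $K$. The algorithm evaluates $(f,\rho)$ exactly at adaptively chosen points. Its error is the supremum over $\mathcal F_\gamma(K)$ of the root mean square error. Let $s(\varepsilon,\gamma,K)$ be the least $n$ such that some algorithm with at most $n$ evaluations has error at most $\varepsilon$.

*Tractability.* The problem is tractable with respect to $\gamma$ on a family of bodies if
$$s(\varepsilon,\gamma,K)=\mathcal O(\varepsilon^{-p_1}d^{p_2}[\log\gamma]^{p_3}),$$
see [7, 10, 12]. We call it *strongly tractable* if one can take $p_2=0$. Open problem 84 of [10] asks for extensions of the tractability results for the ball to other convex sets, and (1) is such an extension. We prove that it cannot be improved to strong tractability.

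The main results are in Section 6. For every large $d$, Theorem 1 gives a body with $(1-d^{-1/3})B_d\subset K\subset B_d$ such that
$$s(0.9,\gamma,K)\ge\exp\Big(\frac{\sqrt{\log d}}{100}\Big)\qquad\text{for}\qquad\log\gamma=\exp\big(8(\log d)^{1/4}\big).\tag{2}$$
The hard densities lie in $\mathcal U_{r,1,\gamma}$ with $r=1-d^{-1/3}$. Hence the factor $d^2$ in (1) cannot be replaced by any power of $\log d$, however much the exponents of $\varepsilon^{-1}$ and $\log\gamma$ are increased. For all large $d$ and $\gamma$, Theorem 2 gives a body with
$$s(0.9,\gamma,K)\ge\exp\big(c\min\{\sqrt{\log d},\,(\log\log\gamma)^2\}\big),\tag{3}$$
even for the fixed integrand $f(x)=x_1$. For comparison, the error $1$ is achieved with no evaluations.

The density is built from $k$ random functions on the sphere, called levels, which oscillate on widely separated scales. A level is usually visible only where the finer levels are small. To find a point where it is small itself, an algorithm usually has to see it in two places, and in each of them the finer levels must be handled anew. So the cost grows geometrically in $k$, whereas $\log\gamma$ grows only like $e^{\mathcal O(\sqrt k)}$.

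There are two obstacles. First, $K$ has to exclude the points where the density is very small without revealing the density. We therefore draw the levels from finite public catalogues (Section 2). Second, one exact value could identify a member of a catalogue. We prevent this by adding a mask with small amplitude and large slope (Section 3). Section 4 analyses a single level, and Section 5 constructs the body and the densities.

The closest earlier lower bounds are those of [7]. They concern either densities that need not be log-concave, or non-adaptive algorithms. The nearly quadratic bounds of Rademacher and Vempala [11] for the volume and of Vempala [15] for sampling concern an unknown body. Ge, Lee and Lu [4], Chewi et al. [3], and Zhou and Suzuki [16] prove lower bounds for strongly log-concave densities on $\mathbb R^d$, which have no bounded ratio. The last of these has the subpolynomial form $\exp(\Omega((\log d)^{1/3}))$. None of these results excludes a cost of $\varepsilon^{-2}[\log\gamma]^p$ on every known body. Recent general upper bounds, such as [5], remain polynomial in $d$.

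Two ingredients of the construction are borrowed. Maxima of functions with decreasing offsets go back to Nemirovski [9], and intersections of exponentially many random half-spaces were used by Nazarov [8].

Our bounds are subpolynomial in $d$, and we do not claim that they are sharp. They say nothing about the ball itself or about algorithms that receive gradients.

## 2 Random fields and catalogues

Throughout, $m$ is a large integer and
$$k=m^2,\quad q=\lfloor(3/2)^k\rfloor,\quad Q=\lceil e^{5k}\rceil,\quad Y=20m+10,\quad 1000m^4\le\log d\le2000m^4.\tag{4}$$
All estimates are meant for sufficiently large $m$, and $o(1)$ refers to $m\to\infty$. We often use
$$\max\{q,\,e^Y,\,\log d\}\le Q^{1/10},\qquad Q^{15k+7}\le d^{0.08}.$$
Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, let $\omega$ be its uniform probability measure, and let $\bar\Phi$ be the upper tail of the standard normal distribution.

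Let $Q^{15}\le t\le Q^{15k+7}$ and $N=\lceil1/\bar\Phi(t)\rceil$. A *field of frequency $t$* is a list of vectors $g_1,\dots,g_N\in\mathbb R^d$, together with the function
$$U(x)=\max_{r\le N}\,t\,(\langle g_r,x\rangle-t),\qquad x\in\mathbb S.$$
We write $g(x)$ for the maximizing vector, with ties broken by the smallest index. The field is *Gaussian* if the $g_r$ are independent standard normal vectors. In that case the density $p$ of each term in the maximum satisfies, uniformly in $u\in\mathbb R$,
$$Np(u)=(1+o(1))\exp\big(-u-u^2/(2t^2)\big).\tag{5}$$
It follows that
$$\Pr(U(x)>y)\le N\bar\Phi(t+y/t)\le2e^{-y},\qquad\Pr(U(x)<-2\log Q)\le e^{-Q^2/2}.\tag{6}$$
Moreover, the density of $U(x)$ is $(1+o(1))e^{-u}$ for $u=\log Q+\mathcal O(1)$.

We first show that a Gaussian field looks affine to anyone who explores a few directions near a fixed point.

**Lemma 1.** *Let $U$ be Gaussian of frequency $t$, and fix $e_0=c\in\mathbb S$. Let $e_0,\dots,e_q$ be orthonormal, where $e_l$ is a function of the numbers $\langle g_r,e_{l'}\rangle$ with $r\le N$, $l'<l$, and of independent randomness. Then, with probability $1-\mathcal O(Q^{-3})$, we have $g(x)=g(c)$ for all $x\in\mathbb S\cap\operatorname{span}(e_0,\dots,e_q)$ with $|x-c|\le Q^{-6}/t$.*

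*Proof.* By rotational invariance the numbers $\langle g_r,e_l\rangle$ are independent and standard normal. Put
$$u_r=t(\langle g_r,c\rangle-t),\qquad s_r=\Big(\sum_{l=1}^q\langle g_r,e_l\rangle^2\Big)^{1/2}.$$
Let $*$ be the index of the largest $u_r$, and let $\Delta_r=u_*-u_r$. Each of the following statements fails with probability $\mathcal O(Q^{-3})$.

1. $|u_*|\le4\log Q$. This follows from (6).
2. $\Delta_r\ge Q^{-3}$ for all $r\ne*$. Indeed, given the second largest value, $u_*$ has the law $p$ conditioned to exceed it, and the hazard rate of $p$ is at most $2$ on $(-\infty,5\log Q]$.
3. $s_r\le Q(1+|u_r|)$ for all $r$. By (5) the expected number of exceptions is at most $\int2e^{|u|}\exp(-Q^2(1+|u|)^2/8)\,\mathrm du$.

If all three hold, then $s_*+s_r\le Q(2+8\log Q+\Delta_r)\le Q^5\Delta_r$ for $r\neq *$. Hence
$$t\langle g_*-g_r,x\rangle\ge\langle x,c\rangle\Delta_r-t|x-c|(s_*+s_r)\ge(1/2-Q^{-1})\Delta_r>0.\qquad\square$$

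A *question* about a field has the form "is $\langle g(x),x'\rangle\ge y$?" or "is $g(x)=g(x')$?", where $x,x'\in\mathbb S$ and $y\in\mathbb R$. Comparing $U(x)$ with a number is a question. A *cell* is a set of fields specified by the answers to at most $d$ questions. A *catalogue* is a finite list of fields of the same frequency.

**Lemma 2.** *Let $M=d^{14}$ or $M=\lceil e^Q\rceil$. There is a catalogue of $M$ fields of frequency $t$ such that*

*(a) all its vectors have length at most $(1+d^{-1/4})\sqrt d$;*

*(b) the probabilities of any cell for a uniformly chosen member and for a Gaussian field differ by at most $d^2/\sqrt M$.*

*Proof.* Take $M$ independent Gaussian fields. Property (a) fails with probability at most $MNe^{-\sqrt d/2}=o(1)$, because $\log(MN)\le d^{1/5}$.

We use the Vapnik–Chervonenkis inequality [14]: if a class of events has at most $\Gamma$ traces on every set of $2M$ points, then all frequencies in $M$ independent samples are within $\lambda\ge\sqrt{2/M}$ of the probabilities, except with probability $4\Gamma e^{-M\lambda^2/8}$.

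For $2M$ given fields, the answers to a question are determined by the signs of at most $6MN^2$ linear functions of $(x,x',y)\in\mathbb R^{2d+1}$. Any $n$ linear functions on $\mathbb R^D$ have at most $(2n+1)^D$ sign patterns. So the class of cells has $\log\Gamma=\mathcal O(d^2\log(MN))=\mathcal O(d^3)$. With $\lambda=d^2/\sqrt M$, property (b) fails with probability $o(1)$. $\square$

For each frequency we fix a *small* catalogue with $M=d^{14}$ and a *large* one with $M=\lceil e^Q\rceil$. We use (b) in the following form. For a disjoint union of at most $d^4$ cells in the small case, or at most $e^{Q/4}$ cells in the large case, the two probabilities differ by at most $1/d$.

## 3 Masked fields

Fix $Q^{15}\le t\le Q^{15k}$ and put
$$\tau=Q^7t,\qquad\eta=Q^{-13}/t,\qquad\delta=Q/t.$$
Choose $U$ uniformly from the small catalogue of frequency $t$, and $V$ uniformly from the large catalogue of frequency $\tau$. Let $\xi$ be a standard normal vector, replaced by $0$ if $|\xi|>2\sqrt d$. The three choices are independent. The *masked field* is
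$$F(x)=U(x)-\log Q+Q^{-2}V(x)+\langle\xi,x\rangle/d.$$
We write $g(x)$ and $h(x)$ for the maximizing vectors of $U$ and $V$.

An *observer at $c\in\mathbb S$* is a deterministic procedure. It evaluates $F$ at $x_0=c$ and at adaptively chosen points $x_1,\dots,x_q\in\mathbb S$ within distance $\eta$ of $c$. Then it names at most $q$ further points of $\mathbb S$. Its transcript $T$ consists of the answers and everything computed from them. Let $[u]$ denote the point of the grid $d^{-2}\mathbb Z\cap[-d,d]$ nearest to $u$.

The next lemma says that the observer learns essentially nothing about $U$ beyond $W=[U(c)]$.

**Lemma 3.** *For every observer the following hold.*

*(a) With probability at least $1-Q^{-2}$ we have $|F-U+\log Q|\le1/8$ at all evaluated and named points.*

*(b) The law of $(U,T)$ is within total variation distance $Q^{-2}$ of the law of $(U,T')$, where $T'$ is the transcript for answers that depend only on $W$ and on randomness independent of $U$.*

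*Proof.* We modify the experiment in four steps. Write $g=g(c)$ and $h=h(c)$. Let $e_0=c$. When $x_l$ is chosen, extend the orthonormal system by a vector $e_l$, using a fixed rule, so that $x_l\in\operatorname{span}(e_0,\dots,e_l)$.

*1. Affine answers.* Ignore the truncation of $\xi$, which has probability at most $e^{-d/2}$. Put $\xi_l=\langle\xi,e_l\rangle$ and
$$v_l=t\langle g,e_l\rangle+Q^{-2}\tau\langle h,e_l\rangle+\xi_l/d.\tag{7}$$
Answer the query $x_l$ by
$$\sum_{l'\le l}v_{l'}\langle e_{l'},x_l\rangle-t^2-Q^{-2}\tau^2-\log Q.$$
The transcript is now a function of $v=(v_0,\dots,v_q)$. The $\xi_l$ are independent, standard normal, and independent of $(U,V)$. This experiment agrees with the original one if $g(x_l)=g$ and $h(x_l)=h$ for all $l$.

Let $\mathcal B$ be the event that $h(x_l)\ne h$ for some $l$, or that $|V|>Q^2/10$ at an evaluated or named point.

*2. A Gaussian mask.* Round the middle term of (7) to the grid. Given $U$, $V$ and the past, $v_l$ is normal with standard deviation $1/d$, and its mean moves by at most $d^{-2}$. So the law of $(U,V,v)$ changes by at most $(q+1)/d$.

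Fix $U$ and the $\xi_l$. Then $(v,\mathbf 1_{\mathcal B})$, as a function of $V$, is constant on the cells of a partition with at most $d^{4(q+1)}2^q3^{2q+1}\le e^{Q/4}$ cells. By Lemma 2 we may take $V$ Gaussian, changing the law of $(U,v,\mathbf 1_{\mathcal B})$ by at most $1/d$.

For fixed $U$ and $\xi_l$ there are at most $e^{Q/4}$ transcripts. By (6) and a union bound, the second alternative in $\mathcal B$ has probability at most $e^{-Q}$. Lemma 1 bounds the first alternative, since $\eta=Q^{-6}/\tau$. Thus $\Pr(\mathcal B)=\mathcal O(Q^{-3})$, both here and in step 1.

*3. Rounding $U(c)$.* Undo the rounding of the middle term, and replace $t\langle g,c\rangle=U(c)+t^2$ by $W+t^2$ in $v_0$. Except with probability $o(1/d)$, all rounded numbers lie in $[-d,d]$. As in step 2, the law of $(U,v)$ changes by $\mathcal O(q/d)$. For $l\ge1$, the law of $v_l$ given $U,v_0,\dots,v_{l-1}$ is now normal with mean $t\langle g,e_l\rangle$ and a fixed standard deviation of at least $Q^{-2}\tau=Q^5t$.

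*4. Removing the slopes.* Replace these means by $0$. In the resulting experiment $v$ depends only on $W$ and on independent randomness. This defines $T'$.

Let $\mathcal C$ be the event that $g(x_l)\ne g$ or $|\langle g,e_l\rangle|>Q$ for some $l\ge1$. Fix the independent randomness, and split $\mathcal C$ according to $W$ and the first failure. This writes $\mathcal C$ as a disjoint union of at most $d^4$ cells. For Gaussian $U$ the numbers $\langle g,e_l\rangle$, $l\ge1$, are standard normal, and Lemma 1 applies. Hence $\Pr(\mathcal C)=\mathcal O(Q^{-3})$ by Lemma 2.

Coupling the $v_l$ one at a time shows that the laws of $(U,v)$ in steps 3 and 4 differ by at most $qQ^{-4}+\Pr(\mathcal C)=\mathcal O(Q^{-3})$.

The event $\mathcal C$ is determined by $(U,v)$, so it also has probability $\mathcal O(Q^{-3})$ in step 1. Outside $\mathcal B\cup\mathcal C$ and the truncation event, step 1 agrees with the original experiment, and $|F-U+\log Q|\le1/10+2/\sqrt d$ at all points concerned. Both assertions follow. $\square$

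A *test* is a pair $(z,\theta)$ with $z\in\mathbb S$ and $\theta\ge-Y$. It is *positive* if $F(z)>\theta$. A list of at most $q$ tests is *admissible for $c$* if the tests with $|z-c|<\delta$ can be divided into groups as follows:

- each group has an integer type $i\ge1$ and a point $z^*\in\mathbb S$ with $|z^*-c|\le2\delta$;
- all tests of the group satisfy $\theta=10i$ and $|z-z^*|\le\eta$;
- the sum of $e^{-5i}$ over the groups is at most $1$.

**Lemma 4.** *Consider an observer at $c$ which, for all possible answers, ends by naming an admissible list of tests. Let $\mathcal G$ be the event $F(c)\in[-9,-8)$. Let $\mathcal E$ be the event that some test is positive or that $F(x_l)\le-10$ for some $l$. Then*
$$\Pr(\mathcal G)\ge3000/Q,\qquad\Pr(\mathcal G\cap\mathcal E)\le0.02/Q.$$

*Proof.* Lemma 3(a), Lemma 2 and the formula for the density of a Gaussian field give
$$\Pr(\mathcal G)\ge(e^{8.875}-e^{8.125}-o(1))/Q\ge3000/Q.$$

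Put $J=\log Q+[-9.125,-7.875]$. Except with probability $Q^{-2}$, the event $\mathcal G\cap\mathcal E$ implies that $U(c)\in J$ and that
$$U(z)>\log Q+\theta-\tfrac18\ \text{ for some test,}\quad\text{or}\quad U(x_l)\le\log Q-10+\tfrac18\ \text{ for some }l.\tag{8}$$
By Lemma 3(b) we may assume that the points, tests and groups are functions of $W$ and of independent randomness, which we fix. Splitting according to $W$ and the first inequality in (8) that holds, we may then take $U$ Gaussian by Lemma 2. These changes cost $\mathcal O(Q^{-2})$.

Condition on $U(c)=w\in J$. All points are now fixed. Each non-maximizing vector is conditioned on an event of probability at least $1/2$. By (6), the probability that one of these vectors causes the first alternative in (8) is $\mathcal O(qe^Y/Q)=o(1)$.

The maximizing vector is $g=(t+w/t)c+\zeta$, with $\zeta$ standard normal in $c^\perp$. Put $\phi(z)=t\langle g,z\rangle-t^2$ and $a=\langle c,z\rangle$. Then $\phi(z)$ is normal with mean $aw-(1-a)t^2$ and variance $(1-a^2)t^2$. We need three consequences.

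1. We have $\mathrm Ee^{\phi(z)}=\exp(aw-(1-a)^2t^2/2)\le e^w$. Hence $\Pr(\phi(z)>y)\le e^{w-y}$.
2. If $|z-c|\ge\delta$, then $u=(1-a)t^2\ge Q^2/2$. The mean is at most $-u/2$ and the variance at most $2u$, so $\Pr(\phi(z)>0)\le e^{-Q}$.
3. If $|z^*-c|\le2\delta$ and $|z-z^*|\le\eta$, then
$$|\langle c,z-z^*\rangle|=|\langle c-(z+z^*)/2,\,z-z^*\rangle|\le3\delta\eta.$$
So $\phi(z)-\phi(z^*)$ has mean $\mathcal O(Q^{-12})$ and standard deviation at most $Q^{-13}$. Its modulus exceeds $1/8$ with probability at most $e^{-Q}$.

Statement 3 with $z^*=c$ rules out the second alternative in (8), and statement 2 handles the tests with $|z-c|\ge\delta$. For the groups we combine statements 1 and 3. The conditional probability of (8) is therefore at most
$$o(1)+\sum_{\text{groups}}e^{w-\log Q-10i+1/4}\le o(1)+e^{w-4.75}/Q.$$
Integration against the density $(1+o(1))e^{-w}$ over $J$ gives $(1.25\,e^{-4.75}+o(1))/Q$. Since $1.25\,e^{-4.75}<0.011$, the claim follows. $\square$

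## 4 The cost of one level

Let $F_1,\dots,F_Q$ be independent copies of $F$. We call $L=\max_bF_b$ a *level of frequency $t$*.

Put $\theta_0=-Y$ and $\theta_i=10i$ for $i\ge1$. A *query of type $i$* at $x\in\mathbb S$ returns $\max\{L(x),\theta_i\}$. It is a *success* if $i=0$ and $L(x)\le-10$.

We group the queries as they arrive. A query of type $i$ is attached to the first center of type $i$ within distance $\eta$. If there is none, it becomes a new *center* of type $i$ and is attached to itself. Let $N_i$ be the final number of centers of type $i$. Let $N_+$ be the largest number of successes whose mutual distances exceed $10\delta$.

**Proposition 1.** *Every deterministic adaptive procedure with at most $q$ queries satisfies*
$$\mathrm EN_+\le0.55\,\mathrm EN_0+\sum_{i\ge1}e^{-5i}\,\mathrm EN_i+Q^{-1/2}.$$

*Proof.* Give each center of type $i\ge1$ the weight $e^{-5i}$. Call a center $c$ of type $0$ *lonely* as long as there is no other center of type $0$ within $4\delta$ of $c$, and the total weight within $2\delta$ of $c$ is at most $1$. A center that has lost this property never regains it.

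Take $N_+$ successes with mutual distances above $10\delta$, and consider their centers at the end of the run. At most $N_0/2$ of these centers have another center of type $0$ within $4\delta$, since the resulting pairs are disjoint. At most $\sum_{i\ge1}e^{-5i}N_i$ of them violate the weight condition, since the balls of radius $2\delta$ are disjoint. It remains to count the centers that stay lonely and have a success attached.

*Bookkeeping.* Every index $b\le Q$ is *hidden*, a *guard* of some center, or *disclosed*. Initially all are hidden. When a query $x$ of type $i$ arrives, we update the centers and proceed as follows.

1. The guards of centers that are no longer lonely are disclosed.
2. If $x$ is a new lonely center, every hidden $b$ with $F_b(x)\in[-9,-8)$ becomes a guard of $x$.
3. If $x$ is attached to a lonely center, the guards of that center report their values $F_b(x)$.
4. Every other undisclosed index undergoes the test $(x,\theta_i)$, and is disclosed if the test is positive.

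The disclosed functions and the reported values determine the answer to the query. While $c$ is lonely, the queries so far that are not attached to $c$, with their thresholds, form an admissible list for $c$.

Say that a guard *fails* if, while its center is lonely, it has a positive test or reports a value of at most $-10$. If a center stays lonely and has a success attached, then either it never had a guard or one of its guards failed.

*Most indices stay hidden.* Fix $b$, and run the procedure as if $b$ stayed hidden. The resulting points do not depend on $F_b$. The true run is the same unless $F_b>-Y$ at one of them. By (6) and Lemma 2,
$$\Pr(b\text{ does not stay hidden})=\mathcal O(qe^Y/Q)=\mathcal O(Q^{-0.8}).\tag{9}$$
By Markov's inequality, at least $Q/2$ indices stay hidden with probability $1-\mathcal O(Q^{-0.8})$.

*Centers without a guard.* Before the $n$th query, condition on the set of indices that are not hidden and on their functions. This determines the first $n$ queries. The hidden functions are independent, each conditioned on the event that all earlier tests were negative.

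Suppose that the $n$th query is a new lonely center. Apply Lemma 4 with $x_l=c$ for all $l$ and with the earlier queries as a fixed list of tests. Each hidden index becomes a guard with conditional probability at least $\Pr(\mathcal G\setminus\mathcal E)\ge2000/Q$. If at least $Q/2$ indices are hidden, the probability of getting no guard is at most $e^{-1000}$. So the expected number of lonely centers created without a guard is at most $e^{-1000}\mathrm EN_0+\mathcal O(qQ^{-0.8})$.

*Failing guards.* Fix $b$, $n$ and all functions other than $F_b$. Run the procedure as if $b$ stayed hidden during the first $n-1$ queries. Let $\mathcal N_{b,n}$ be the event that the $n$th query of this run is a new lonely center $c$. Neither this event nor $c$ depends on $F_b$.

On $\mathcal N_{b,n}$, continue as if $b$ were a guard of $c$ with only negative tests, using the true values of $F_b$ as its reports. Stop when $c$ ceases to be lonely or the procedure ends. This defines an observer at $c$ with an admissible list of tests.

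If, in the true run, $b$ becomes a guard at time $n$ and fails, then the two runs agree up to the first failure. Hence $\mathcal N_{b,n}\cap\mathcal G\cap\mathcal E$ occurs. By Lemma 4 and (9), the probability of this is at most
$$\frac{0.02}Q\Pr(\mathcal N_{b,n})\le\frac{0.02}Q\Big(\Pr(\text{query }n\text{ is a new center of type }0)+\mathcal O(Q^{-0.8})\Big).$$
Summing over $b$ and $n$, the expected number of failing guards is at most $0.02\,\mathrm EN_0+\mathcal O(qQ^{-0.8})$.

Adding all contributions and using $q\le Q^{0.1}$ proves the proposition. $\square$

## 5 The body and the densities

For $j=1,\dots,k$ put
$$t_j=Q^{15(k+1-j)},\qquad\sigma_j=(1+1/m)^{k-j},\qquad y_j=1+20\sum_{l>j}\sigma_l.$$
Then $\sigma_j\le e^m$ and $1\le y_j=1+20m(\sigma_j-1)\le20m\sigma_j$. Let $L_1,\dots,L_k$ be independent levels of frequencies $t_1,\dots,t_k$, and define
$$Z_j=y_j+\sigma_j(L_j+10),\qquad Z=\max\{0,Z_1,\dots,Z_k\}.$$
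By the choice of $Y$, the inequality $L_j(x)\le-Y$ implies $Z_j(x)\le0$.

Let $U_j^*$ and $V_j^*$ be the pointwise maxima over the two catalogues used in level $j$. The function
$$Z^*=\max\Big\{0,\ \max_j\big[y_j+\sigma_j(U_j^*+Q^{-2}V_j^*+10)\big]\Big\}$$
is not random, and $Z\le Z^*\le d^{0.6}$ for every realization. Finally put
$$S=35ke^Y,\qquad\ell=3Se^m,\qquad\beta=100S.$$
We have $\log d=o(S)$ and $\beta\le Q$.

**Lemma 5.** *For every realization, $\omega(Z=0,\ Z^*\le\ell)\ge e^{-S}/2$.*

*Proof.* For each vector $g$ of each chosen field $U$, of frequency $t$, take the slab $|\langle g,x\rangle|\le t+(\log Q-Y-1)/t$. For each vector $h$ of each chosen field $V$, of frequency $\tau$, take the slab $|\langle h,x\rangle|\le\tau+Q^2/(2\tau)$. Let $P$ be the intersection of all these slabs. On $P\cap\mathbb S$ all levels are at most $-Y$, so $Z=0$ there.

Let $\vartheta=d^{-1/4}$, and let $X$ be centered normal with covariance $(1+\vartheta)^2I/d$. Each right-hand side $s$ above satisfies $s^2\vartheta=o(1)$. By Lemma 2(a), $X$ misses the corresponding slab with probability at most $2\bar\Phi(s/(1+\vartheta)^2)\le3\bar\Phi(s)$. By (6) these probabilities sum to at most
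$$6kQ\big(e^{Y+1}/Q+e^{-Q^2/2}\big)\le17ke^Y.$$

Šidák's inequality [13] states that a centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence $\Pr(X\in P)\ge\exp(-34ke^Y)$. Also $\Pr(|X|<1)\le e^{-c\sqrt d}$ for an absolute $c>0$. If $X\in P$ and $|X|\ge1$, then $X/|X|\in P$. Thus $\omega(Z=0)\ge e^{-S}$.

For $Z^*$ we use the cap estimate $\omega(\langle g,x\rangle>s)\le\exp(-ds^2/(2|g|^2))$, see [2, Lemma 2.2]. Together with $N\le3te^{t^2/2}$ and Lemma 2(a), it shows that a catalogue member of frequency $t$ exceeds $u\in[0,Q^2]$ on a set of measure at most $6te^{-u}$. Therefore $U_j^*\le2S$ and $V_j^*\le Q^2$ for all $j$, outside a set of measure at most
$$6kd\,\big(d^{14}e^{-2S}+\lceil e^Q\rceil e^{-Q^2}\big)\le e^{-S}/2.$$
Outside this set, $Z^*\le e^m(20m+2S+11)\le\ell$. $\square$

For a function $\psi$ on $\mathbb S$ define
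$$H_\psi(X)=|X|\Big(1+\frac\beta d\,\psi(X/|X|)\Big),\qquad H_\psi(0)=0.$$
Suppose that $\psi$ is a maximum of affine functions $\langle v,x\rangle-a$ with $\beta a\le d$. Then $H_\psi$ is the maximum of the convex functions $(1-\beta a/d)|X|+\beta\langle v,X\rangle/d$, so it is convex. This applies to $Z$ and to $(Z^*-\ell)_+$, for which all the constants satisfy $a\le d^{1/5}$. We set
$$K=\{X:\ H_{(Z^*-\ell)_+}(X)\le1\},\qquad\rho(X)=\exp\big(-2d\,(H_Z(X)-1)_+\big),\quad X\in K.\tag{10}$$
The convex body $K$ depends only on the catalogues. The density $\rho$ is random and log-concave.

**Lemma 6.** *We have $(1-d^{-1/3})B_d\subset K\subset B_d$, and $K$ has at least half the volume of $B_d$. For every realization,*

*(a) $\exp(-e^{42m})\le\rho\le1$ on $K$, and $\rho=1$ on $(1-d^{-1/3})B_d$;*

*(b) $\pi_\rho\{X:Z(X/|X|)>1\}\le4e^{-49S}$.*

*Proof.* The bounds $0\le Z\le Z^*$ and $\beta Z^*/d\le d^{-1/3}$ give the inclusions and the second part of (a). The body contains the whole unit segment in each direction with $Z^*\le\ell$, so the volume bound follows from the proof of Lemma 5.

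Since $Z\le(Z^*-\ell)_++\ell$, we have $H_Z\le1+\beta\ell/d$ on $K$. Thus $-\log\rho\le2\beta\ell=600S^2e^m\le e^{42m}$.

For (b) we use polar coordinates with the radial measure $d\,s^{d-1}\mathrm ds$. A direction with $Z=0$ and $Z^*\le\ell$ has mass $1$, so the total mass is at least $e^{-S}/2$ by Lemma 5. A direction with $Z>1$ has mass at most
$$(1+\beta/d)^{-d}\Big(1+\int_1^\infty e^{-2d(s-1)}\,d\,s^{d-1}\,\mathrm ds\Big)\le2e^{-\beta/2}.$$
The quotient is at most $4e^{S-\beta/2}=4e^{-49S}$. $\square$

In particular, the uniform distribution on $K$ can be sampled by rejection from $B_d$, and every nonempty level set of $\rho$ contains $(1-d^{-1/3})B_d$. So $\rho$ belongs to the class $\mathcal U_{r,1,\kappa}$ of [12], with $G=K$, $r=1-d^{-1/3}$ and $\log\kappa=e^{42m}$.

## 6 Main results

By Lemma 6, almost all the mass of $\pi_\rho$ lies in directions with $Z\le1$. We now show that such directions are hard to find.

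**Proposition 2.** *A deterministic adaptive procedure that evaluates $Z$ at no more than $q$ points finds a point with $Z\le1$ with probability at most $0.9^k+3Q^{-1/2}$.*

*Proof.* Call $x$ *$j$-deep* if $Z_l(x)\le y_l$ for all $l\le j$. Every point is $0$-deep, and a point with $Z\le1$ is $k$-deep. Let $\eta_j$ and $\delta_j$ be the radii of Section 3 for $t=t_j$. They satisfy $\eta_j\ge10\delta_l$ for $l<j$. For $j\ge1$ let $n_j$ be the largest number of $j$-deep queries whose mutual distances exceed $10\delta_j$. Put $n_0=q$.

Fix $j$ and all levels other than $L_j$. Assign to a point $x$ the smallest type $i\in\{0,\dots,j-1\}$ such that $x$ is $(j-1-i)$-deep. The type does not depend on $L_j$. We claim that $Z(x)$ is determined by $\max\{L_j(x),\theta_i\}$.

For $i=0$ this holds because $L_j(x)\le-Y$ implies $Z_j(x)\le0$. For $i\ge1$ we have $Z_{j-i}(x)>y_{j-i}$, whereas $L_j(x)\le10i$ implies
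$$Z_j(x)\le y_j+20i\sigma_j\le y_{j-i}.$$
This proves the claim.

So the procedure can be simulated by typed queries to $L_j$. The successes are exactly the $j$-deep queries. The centers of type $i$ are $(j-1-i)$-deep and more than $\eta_j$ apart, so $N_i\le n_{j-1-i}$. Proposition 1, averaged over the other levels, gives
$$\mathrm En_j\le0.55\,\mathrm En_{j-1}+\sum_{i=1}^{j-1}e^{-5i}\,\mathrm En_{j-1-i}+Q^{-1/2}.$$
Since $0.55+\sum_{i\ge1}(e^{-5}/0.6)^i<0.6$, induction yields $\mathrm En_j\le q\cdot0.6^j+3Q^{-1/2}$. The probability in question is at most $\mathrm En_k$, and $q\cdot0.6^k\le0.9^k$. $\square$

**Theorem 1.** *For every sufficiently large $d$ there is a convex body $K$ with $(1-d^{-1/3})B_d\subset K\subset B_d$ and the following property. Let $\log\gamma=\exp(8(\log d)^{1/4})$. Every randomized adaptive algorithm that uses at most*
$$\exp\big(\sqrt{\log d}/100\big)=\exp\big((\log\log\gamma)^2/6400\big)$$
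*values of $(f,\rho)$ has error greater than $0.9$ on $\mathcal F_\gamma(K)$. This remains true if the densities are restricted to $\mathcal U_{r,1,\gamma}$ with $r=1-d^{-1/3}$ and $G=K$.*

*Proof.* Let $m=\lfloor(\log d/1000)^{1/4}\rfloor$. Then (4) holds, $e^{42m}\le\log\gamma$, and $q\ge\exp(\sqrt{\log d}/100)$. Take $K$ and $\rho$ from (10). With an independent uniform sign $\chi$, let
$$f(X)=\chi\cdot\mathbf 1\{Z(X/|X|)\le1\},\qquad f(0)=0.$$
By Lemma 6 the pair $(f,\rho)$ always belongs to the class, and $A(f,\rho)=\chi(1-o(1))$.

Following Bakhvalov [1], we bound the worst case squared error from below by its average over these inputs, and we fix the randomness of the algorithm. Run the algorithm with all values of $f$ replaced by $0$. Each value of $\rho$ is determined by one value of $Z$. By Proposition 2, with probability $1-o(1)$ this run meets no direction with $Z\le1$.

In that case it coincides with the true run for both signs, so the output does not depend on $\chi$. The average squared error is therefore at least $1-o(1)$. $\square$

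**Corollary 1.** *There are no constants $C,p$ such that*
$$s(0.9,\gamma,K)\le C\,[\log d]^p\,[\log\gamma]^p$$
*for all $d,\gamma\ge3$ and all convex bodies with $(1-d^{-1/3})B_d\subset K\subset B_d$. In particular, integration on these bodies is not strongly tractable with respect to $\gamma$. The same holds with respect to $\kappa$ on the classes $\mathcal U_{r,R,\kappa}$, for every fixed ratio $R/r>1$.*

*Proof.* For the parameters of Theorem 1 the right-hand side is $\exp(\mathcal O((\log d)^{1/4}))$. For the last assertion, scale by $R$ and take $d$ so large that $1-d^{-1/3}\ge r/R$. $\square$

The integrand in Theorem 1 depends on the density. One additional coordinate removes this dependence.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all sufficiently large $d$ and $\gamma$ there is a convex body $K$ with $0.9B_d\subset K\subset\sqrt3B_d$ and $|x_1|\le1$ on $K$, such that every randomized adaptive algorithm using at most*
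$$\exp\big(c\min\{\sqrt{\log d},\,(\log\log\gamma)^2\}\big)$$
*values of $\rho$ has root mean square error greater than $0.9$ for $\int_Kx_1\,\pi_\rho(\mathrm dx)$, for some log-concave $\rho$ on $K$ with $\sup\rho/\inf\rho\le\gamma$.*

*Proof.* Let $m$ be the largest integer with $d_0:=\lceil e^{1000m^4}\rceil<d$ and $e^{42m}\le\log\gamma$. For small $c$, the stated number of values is at most $q$. Let $K_0$, $\rho_0$ and $H_Z$ be the objects of Section 5 in dimension $d_0$.

On $K=[-1,1]\times K_0\times B_{d-d_0-1}$, with points $(x_1,X,X')$, define
$$\rho_\pm=\exp\Big(-2d_0\Big(\max\Big\{H_Z(X),\ |X|+\frac{\beta(1\pm x_1)}{4d_0}\Big\}-1\Big)_+\Big).$$
Both densities are log-concave and take values in $[e^{-2\beta\ell},1]\subset[1/\gamma,1]$.

If $|X|<1/2$, the second entry of the maximum is less than $1$. If $|X|\ge1/2$ and $Z(X/|X|)>1$, it is at most $H_Z(X)$. In both cases $\rho_+=\rho_-=\rho_0(X)$. By Proposition 2, the algorithm therefore gives the same output for both signs with probability $1-o(1)$.

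Consider $\rho_+$ and put $u=(1+x_1)/4$. Measure the mass of the slice at $x_1$ in polar coordinates as in Lemma 6, omitting the constant factor from $X'$. With $\lambda=1-\beta u/d_0$, this mass is at most
$$\int_0^\infty e^{-2d_0(s-\lambda)_+}\,d_0\,s^{d_0-1}\,\mathrm ds\le3\lambda^{d_0}\le3e^{-\beta u}.$$
By Lemma 5 it is at least $\frac12e^{-S}\lambda^{d_0}$, which exceeds $e^{-S-3}$ for $u\le1/\beta$. Hence
$$\pi_{\rho_+}(x_1>-0.92)=\mathcal O\big(\beta e^{S-0.02\beta}\big)=o(1).$$
The mean of $x_1$ is thus at most $-0.92+o(1)$ under $\rho_+$, and by symmetry at least $0.92-o(1)$ under $\rho_-$. Averaging over the sign as in Theorem 1 completes the proof. $\square$

Together with simple Monte Carlo, Theorem 2 places the dimension-free complexity in the range
$$\exp\big(c(\log\log\gamma)^2\big)\le\sup_{d,\,K}s(0.9,\gamma,K)\le C\gamma$$
for large $\gamma$. Its true order remains open, as does the question whether every exponent $p_2>0$ is attainable on known bodies.
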